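# Near-Optimal Egalitarian and Efficient Learning in Repeated Games from Own Rewards Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated general sum games with unknown reward distributions in which each player observes only its own action and its own noisy reward. There are no messages, identifiers or shared random bits, and the number of players is unknown. We give one algorithm with three guarantees, each with regret $\tilde O(B^{1/3}T^{2/3})$ over $T$ rounds, uniformly over all games with at most $B$ joint actions. Against arbitrary opponents it earns the maximin value. In self-play it is weakly Pareto efficient, both for all players together and for every community of mutually influencing players. In two-player self-play it earns Kalai's egalitarian bargaining value. No interdependence, genericity or gap condition is assumed. The self-play bounds are optimal up to logarithmic factors, even among algorithms that observe everything. We also determine which two-player bargaining solutions remain learnable when monitoring is removed. The Nash and Kalai–Smorodinsky solutions are not among them.

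## 1 Introduction

An agent that shares a network or a market with others seldom sees what they do, and almost never sees what they earn. It would still like to cooperate when cooperation pays and to protect itself otherwise. Powers, Shoham and Vu [21] made this wish precise through three criteria: optimality against a target class of opponents, safety against all opponents, and an efficient and individually rational outcome in self-play.

Tossou, Dimitrakakis, Rzepecki and Hofmann [25] proposed the egalitarian bargaining solution as the goal of self-play and learned it with regret $\tilde O(T^{2/3})$. Their two players see each other's actions and rewards, share identifiers, and are told whether the opponent is a copy of themselves. This paper asks what can be achieved without any of these assumptions.

A player can then pass information only by changing another player's reward. If its influence has size $\kappa$, one bit can take about $\kappa^{-2}$ rounds, and $\kappa$ may be tiny or zero. This is why work on efficient payoff-based learning assumes that the players are interdependent, or gives them a separate channel.

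Our starting point is that the egalitarian solution needs neither. With two players, the egalitarian gain over the maximin values is at most the influence in either direction. Whenever there is something to agree on, there is a channel strong enough to agree on it. From this we obtain three results.

1. For any number of players and every finite game, one algorithm is safe, optimal against stationary opponents, and weakly efficient within every community. With two players it earns the egalitarian value. All regrets are $\tilde O(B^{1/3}T^{2/3})$ (Theorems 1 and 2).
2. The efficiency and egalitarian bounds cannot be improved beyond logarithmic factors, even by a controller who sees everything (Theorem 3).
3. A two-player bargaining solution is learnable from own rewards exactly when it is learnable with monitoring and its gains vanish together with the egalitarian gain (Theorem 4). Tossou et al. asked whether the Nash and Kalai–Smorodinsky solutions admit sublinear regret. From own rewards they do not.

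**Related work.** Rules that use only a player's own actions and rewards are called completely uncoupled. Marden, Young and Pao [18] and Pradelski and Young [22] give such rules for welfare-maximizing outcomes and equilibria of interdependent games. Arieli and Babichenko [1] approach the Pareto boundary of generic two-player games. These guarantees are asymptotic and concern noiseless payoffs. Shah and Marden [23] study the fragility of efficient uncoupled learning when a player deviates.

Menon and Baras [19] and Kiremitci, Donmez and Sayin [16] replace interdependence by explicit one-bit messages. The latter prove a logarithmic regret bound that depends on the gaps of the game. The methods of [7, 24] aim at efficient play from own rewards but have no finite-time guarantee. DiGiovanni and Tewari [8] combine the egalitarian solution with non-exploitability when the game is known. We know of no earlier regret bound for efficient or egalitarian play from own rewards that is uniform over all games.

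Sending payoff tables through actions is a known idea [11], and it is central to multi-player bandits [4, 5], including those without collision feedback [10, 13]. There the collision rule supplies a channel of known form. Here the channel is an arbitrary unknown function of an unknown set of players. We find usable channels with Håstad's dictatorship test [12], and we correlate play with limited-independence sampling [3].

**Paper organization.** Section 2 defines the model and the regrets. Section 3 describes the algorithm, Section 4 states the results, and Section 5 discusses what remains open. Complete proofs are in the appendices.

## 2 Background and Problem Statement

There are $n\ge1$ players. Player $i$ has actions $\mathcal A^i=\{1,\dots,A_i\}$ with $A_i\ge2$. We write $\mathcal A^K=\prod_{i\in K}\mathcal A^i$ for a set $K$ of players, $\mathcal A$ for the set of all joint actions, and $A=|\mathcal A|$.

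In round $t$ the players choose $a_t\in\mathcal A$ simultaneously. A reward vector $r_t\in[0,1]^n$ is then drawn from an unknown distribution that depends only on $a_t$ and has mean $u(a_t)$. Functions of actions are extended linearly to distributions. A *policy* is a distribution over joint actions.

Player $i$ learns **from own rewards** if it sees only $a^i_t$ and $r^i_t$. Our algorithm is given $A_i$, the horizon $T$, a confidence level $\delta\in(0,1)$ and a bound $B\ge A$. In *self-play*, all players start it in the same round with independent private coins.

*Arbitrary opponents* may know the game and the whole past, and may coordinate. They do not see our agent's current coin tosses. For comparison, an algorithm **with monitoring** is a central controller that chooses $a_t$ and sees all of $r_t$.

### 2.1 Solution concepts

**Definition 1 (Maximin and egalitarian values).** The maximin value of player $i$ and the egalitarian gain are
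$$SV^i=\max_{x\in\Delta(\mathcal A^i)}\min_{a^{-i}}u^i(x,a^{-i}),\qquad \gamma=\max_{\pi\in\Delta(\mathcal A)}\min_i\big(u^i(\pi)-SV^i\big).$$
We call $u^i(\pi)-SV^i$ the *advantage* of $i$ under $\pi$. The *egalitarian value* [14] of $i$ is $SV^i+\gamma$.

For two players, the *leximin value* is the value of a policy that maximizes the smaller advantage and, subject to that, the larger one. This refinement is the benchmark of [25]. It equals the egalitarian value whenever the latter is Pareto efficient.

**Definition 2 (Influence and communities).** For $j\ne i$, the influence $\kappa_{ji}$ of $j$ on $i$ is the largest value of $|u^i(a)-u^i(a')|$ over joint actions that differ only in coordinate $j$. The directed graph $\mathcal G_\theta$ has an arc $j\to i$ when $\kappa_{ji}>\theta$. A *community* is a strongly connected component of $\mathcal G_0$.

**Definition 3 (Bargaining solution).** The bargaining set of a two-player game $M$ is the polygon
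$$Q(M)=\{x\in\mathbb R_+^2:\ x\le u(\pi)-SV\text{ for some policy }\pi\}.$$
A *bargaining solution* $f$ selects a point $f(Q)\in Q$ from every such polygon. Its value is $SV+f(Q(M))$.

### 2.2 Performance criteria

**Definition 4 (Safety regret).** The safety regret of player $i$ at time $t$ is $\sum_{\tau\le t}(SV^i-r^i_\tau)$.

**Definition 5 (Egalitarian regret).** The egalitarian regret is $\max_i\sum_{\tau\le t}(SV^i+\gamma-r^i_\tau)$. The leximin regret and the $f$-regret are defined in the same way from the corresponding values.

**Definition 6 (Coalition regret).** The regret of a nonempty set $K$ of players is
$$\max_{\pi\in\Delta(\mathcal A^K)}\ \min_{i\in K}\ \sum_{\tau\le t}\big(u^i(\pi,a_\tau^{-K})-r^i_\tau\big).$$

For a single player this is external regret. For the set of all players it measures the failure of weak Pareto efficiency. It cannot be small for every $K$: in the prisoner's dilemma, small regret for both singletons forces mutual defection. We control it for every union of communities.

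**Example 1.** Table 1 shows the advantages in a game where the column player has influence $s$ on the row player. With noisy rewards, the row player needs about $s^{-2}$ rounds to hear which row the other prefers. Among the solutions shown, only the egalitarian one asks for little when $s$ is small.

| | accept | refuse |
|---|---|---|
| keep | $s,\ 0$ | $0,\ 0$ |
| give | $0,\ 1$ | $0,\ 0$ |

| Egalitarian | Nash [20] | Kalai–Smorodinsky [15] | Largest sum |
|---|---|---|---|
| $\frac s{1+s},\ \frac s{1+s}$ | $\frac s2,\ \frac12$ | $\frac s2,\ \frac12$ | $0,\ 1$ |

*Table 1: A game with a weak channel, and the advantages that four solutions assign.*

## 3 Methods Description

**Generic structure.** Set
$$\ell=\Big\lceil\log_2\frac{20B^4T}{\delta}\Big\rceil,\qquad L=\big\lceil \ell^{-3}(T/B)^{2/3}\big\rceil,$$
$$\eta_0=\sqrt{\ell/L},\qquad \eta=3\ell\eta_0,\qquad \xi=8\ell\eta,\qquad \epsilon=6\ell\xi .$$
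Then $n\le\ell$ and $\epsilon\le144\,\ell^5(B/T)^{1/3}$. Time is divided into *blocks* of $L$ rounds. A player's *reading* is its average reward in a block. Each player draws a uniform $\ell$-bit *name* at the start.

> **Algorithm 1.**
> 1. Estimate the maximin value (Section 3.1).
> 2. Run $\ell$ *stages*. In each, the players that have not yet *settled* build a network (Section 3.2). Some of them then form teams and settle (Section 3.3). A settled player repeats one fixed sequence of $L$ actions in every later block.
> 3. Continue with that sequence while checking the readings (Section 3.4).

Messages are padded so that the duration of every step depends only on $(T,B,\delta)$. An unsettled player with nothing to do holds action 1. A player that receives malformed data holds action 1 for the rest of the stage. Ties are broken by fixed rules.

### 3.1 Estimating the maximin value

For each scale $p=2,4,\dots,2^{\lceil\log_2B\rceil}$ there are $6\ell^2\lceil B/p\rceil$ segments of $pL$ rounds. In each segment, a player with $p/2<A_i\le p$ *probes* with probability $1/\ell$. A player that does not probe holds one uniformly drawn action for the whole segment.

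A prober draws a fresh uniform action in every round and records the vector
$$\hat y(b)=\frac{A_i}{pL}\sum_{t\in\text{segment}}\mathbb 1[a^i_t=b]\,r^i_t,\qquad b\in\mathcal A^i .$$
At the end it sets
$$w^i=\min\Big\{1,\ \max_{x\in\Delta(\mathcal A^i)}\ \min_{\hat y\text{ recorded}}x\cdot\hat y\Big\}.$$
If it recorded nothing, it sets $w^i=1$.

### 3.2 Construction of a network

Only unsettled players take part in the steps below.

**Step 1: Channels.** There are $3B\ell^2$ channels. For each channel, each player privately draws a uniform *base action* and becomes a *speaker* with probability $1/\ell$. The other players are *listeners*.

A *use* of the channel is one block in which each speaker has a sign. A speaker holds its base action if its sign is $+1$, and action 1 if its sign is $-1$. Listeners hold their base actions.

The channel is first used with all signs $+1$ and then with all signs $-1$. A listener stores the two readings as $y_+$ and $y_-$. In a later use with reading $y$, its *output* is $+1$ if $|y-y_+|\le|y-y_-|$, and $-1$ otherwise.

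Next come $5000\ell$ trials. In each, every speaker $j$ draws independent signs $z_j,z'_j,\zeta_j$ with means $0,0,\frac12$. The channel is used three times, with signs $z_j$, then $z_j'$, then $z_jz'_j\zeta_j$. Let $\alpha$ be the listener's average first output, and let $\beta$ be its average product of the three outputs. It *accepts* the channel if
$$\alpha\le0.2\quad\text{and}\quad\beta\ge0.47 .$$

**Exchanges and floods.** In an *exchange*, each player $j$ broadcasts a bit $\omega_j\in\{\pm1\}$. On every channel the following is repeated $4\ell+1$ times: each speaker draws a uniform sign $z_j$, and the channel is used with signs $z_j$ and then $z_j\omega_j$. On each channel it accepted, a listener decodes the majority of the products of its two outputs.

Lemma 3 shows that an accepted channel always delivers the bit of the same speaker. Let $G$ be the directed graph of these deliveries. The *ancestors* of a player are those with a path to it in $G$, including itself.

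In a *flood*, every player starts with a *card*, a string that begins with its name. Then, $\ell$ times, each player broadcasts the list of distinct cards it holds and adds those it receives. At the end it holds exactly the cards of its ancestors.

**Step 2: Groups.** The players flood their names, so each learns its set of ancestors. They then flood cards containing $A_i$ and this set.

A player lies in a *source component* of $G$, meaning a strongly connected component with no incoming arc, exactly when all its ancestors report the same set. We call these components *groups*. The members of a group now know one another's names and numbers of actions.

### 3.3 Forming a team

The network is too slow to carry a table of size $B$. Each group uses it only to set up faster links.

**Step 3: Sweep.** During $B$ blocks, each group $C$ runs through $\mathcal A^C$ in lexicographic order, with members ordered by name. Member $i$ records its reading $y^i(c)$ at each $c\in\mathcal A^C$.

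**Step 4: Fast links.** For distinct $i,j\in C$, a *witness* for $j\to i$ is a pair $c,c'\in\mathcal A^C$ that differ only in coordinate $j$ and satisfy
$$|y^i(c)-y^i(c')|>4\xi .$$
In a third flood, each member $i$ announces one witness for every $j$ that has one. Let $H$ be the graph on $C$ formed by the witnessed arcs. The group chooses one source component $D$ of $H$ by a fixed rule. This is its *team*.

**Step 5: Plan.** One bit is sent along an arc $j\to i$ of $H$ in one block. Player $j$ chooses between the two joint actions of the witness, and the rest of $C$ hold their coordinates. Player $i$ decodes by the nearer of its two recorded readings.

Each $i\in D$ draws a *seed*, a uniform polynomial of degree less than $2\ell$ over $\mathbb F_{2^\ell}$. It also forms the table
$$\hat g^i(c)=y^i(c,\mathbf 1)-w^i,\qquad c\in\mathcal A^D,$$
rounded to multiples of $2^{-\ell}$. Here $\mathbf 1$ means that the players of $C\setminus D$ play action 1. The team floods the tables and seeds along its arcs in $H$, serving one arc at a time.

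Every member then solves the same two linear programs:
$$\hat\gamma=\max_{\pi\in\Delta(\mathcal A^D)}\min_{i\in D}\hat g^i(\pi),\qquad
\pi_D\in\arg\max\Big\{\sum_{i\in D}\hat g^i(\pi):\ \min_{i\in D}\hat g^i(\pi)\ge\hat\gamma-2\epsilon\Big\}.\tag{1}$$

Split $\mathbb F_{2^\ell}$ into cells indexed by $c\in\mathcal A^D$, with sizes within 1 of $2^\ell\pi_D(c)$. Evaluate the seed of the member with the smallest name at $L$ fixed distinct points. Let $\sigma^D_\tau$ be the index of the cell containing the $\tau$-th value. At the end of the stage, the team settles on the *schedule* $\sigma^D_1,\dots,\sigma^D_L$.

### 3.4 Policy execution

After the last stage, player $i$ follows its schedule until one of its readings falls below $w^i-5\epsilon$. If that happens, or if it never settled, it runs Exp3.P [2] for the remaining rounds, tuned to horizon $T$ and confidence $2^{-\ell}$.

## 4 Theoretical analysis

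**Properties of the egalitarian solution.**

**Proposition 1 (Gain is bounded by influence).** *In every two-player game, $0\le\gamma\le\min\{\kappa_{12},\kappa_{21}\}$.*

*Proof.* The product of the maximin strategies shows that $\gamma\ge0$. Let $a$ maximize $u^1$. The action $a^1$ guarantees player 1 at least $u^1(a)-\kappa_{21}$. Hence $u^1(\pi)-SV^1\le\kappa_{21}$ for every $\pi$. The same argument applies to player 2. ∎

**Regret analysis.** Let $R=C_0\,\ell^5B^{1/3}T^{2/3}$, where $C_0$ is a sufficiently large universal constant.

**Theorem 1 (Regret in self-play).** *Let all players run Algorithm 1 in any game with $A\le B$. With probability at least $1-\delta$, the following hold at every time $t\le T$.*

*(a) Every union of communities, including the set of all players, has coalition regret at most $R$.*

*(b) If $n=2$, the egalitarian regret is at most $R$.*

*(c) If $\mathcal G_\epsilon$ is strongly connected, the egalitarian regret is at most $R$ for every $n$. If moreover $n=2$, so is the leximin regret.*

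*Sketch.* A source component at a given threshold is barely influenced by the other unsettled players, so it can plan as if they were absent. Once it settles, the remaining players face a smaller stationary game and the argument repeats. With two players, either both join one team or Proposition 1 gives $\gamma\le\epsilon$. Appendix B has the proof.

**Theorem 2 (Safety regret).** *Let one player run Algorithm 1 against arbitrary opponents in a game with $A\le B$. With probability at least $1-\delta$, its safety regret is at most $R$ at every time $t\le T$.*

*Sketch.* Opponents can make $w^i$ too large but cannot make it too small. Appendix C has the proof.

Opponents who draw their actions independently over time from a fixed distribution can be absorbed into the rewards. Theorem 1 then applies to the remaining players. For a single learner, part (a) says that it earns the best-response value. So one algorithm meets all three criteria of Section 1, with stationary targets and weak efficiency, without being told whom it faces.

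For the safety and egalitarian guarantees, the inputs $T$ and $B$ can also be dropped. Restart in epochs $k=1,2,\dots$ with parameters $(2^k,\ k+1,\ \delta/(k+1)^2)$, holding action 1 while $A_i>k+1$. The epochs with $k+1<A$ last fewer than $2^A$ rounds, and both regrets are subadditive over epochs. The bounds become $2^A+\tilde O(t^{2/3})$ for all $t$.

**Lower bounds.** The lower bound of [25] rests on the tie-breaking in the leximin value, so it does not cover Theorem 1. We prove separate bounds.

**Theorem 3 (Lower bounds).** *Let $1\le q\le T$ and $\rho=q^{1/3}T^{2/3}$. For every algorithm with monitoring, the following hold at time $T$.*

*(a) In some two-player game with $2q+4$ joint actions, the expected egalitarian regret is at least $\rho/400$. In this game both influences equal 1, and the egalitarian and leximin values coincide.*

*(b) In some two-player game with $2q+2$ joint actions, some union of communities has expected coalition regret at least $\rho/400-\sqrt T$.*

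*Sketch.* In (a), one of $q$ costly actions may raise a maximin value. In (b), one of $q$ costly actions may merge two communities. Appendix D has the proof.

Part (b) of Theorem 1 does not extend to more players.

**Proposition 2.** *With three players, any algorithms that learn from own rewards have expected egalitarian regret at least $T/4$ in some game.*

*Proof.* Give each player two actions. For $k\in\{1,2\}$, take the deterministic rewards $u^1=u^2=\mathbb 1[a^1=a^2]$ and $u^3=\frac12\mathbb 1[a^1=a^2=k]$. Then $SV=(\frac12,\frac12,0)$ and $\gamma=\frac12$. The play of the first two players does not depend on $k$. For one value of $k$, player 3 therefore earns at most $T/4$ in expectation. ∎

**Other bargaining solutions.** Call $f$ *learnable* under a feedback model if, for every fixed $(A_1,A_2)$, the minimax expected $f$-regret is $o(T)$. In this definition the algorithms may depend on $T$, on both numbers of actions and on the player's index.

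**Theorem 4 (Characterization).** *A bargaining solution $f$ is learnable from own rewards if and only if it is learnable with monitoring and, over the games of each fixed size,*
$$\lim_{s\downarrow0}\ \sup\big\{\|f(Q(M))\|_\infty:\ \gamma(M)\le s\big\}=0.\tag{2}$$
*If (2) fails, the minimax regret from own rewards is $\Omega(T)$ for some fixed size of game. This is the case for:*

- *every solution that commutes with rescaling of the two axes and is not identically zero, including the Nash and Kalai–Smorodinsky solutions;*
- *every solution that is always strongly Pareto efficient, including the leximin solution.*

*Sketch.* If (2) fails, a player who can barely hear the other must find the few actions that reward it. If (2) holds, the players either exchange their tables or lose little by not doing so. Appendix E has the proof.

In particular, the leximin claim in Theorem 1(c) needs a condition on influence, and the efficiency in Theorem 1(a) has to be the weak kind.

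## 5 Conclusion and Future Directions

Observing the other players improves the minimax regret of egalitarian play, and of efficient play within communities, by at most logarithmic factors. Scale-invariant bargaining solutions, in contrast, cannot be learned from own rewards. This is a reason to prefer the egalitarian solution that comes from learning rather than from axioms of fairness.

The algorithm needs a common starting time, and its constants and logarithmic factors are far from practical. It is safe, but we do not claim that it is an equilibrium, since a player may gain by misreporting its table. Two questions remain open. Can Theorem 1(a) hold without knowledge of $T$? Is regret $\tilde O(\sqrt T)$ possible if one asks only for safety and for weak efficiency of the set of all players?

## A Notations and terminology

Every regret is at most $T$. In proving Theorems 1 and 2 we may therefore assume $R\le T$, and hence $T\ge\ell^{15}B$. Then
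$$L\le2\ell^{-3}(T/B)^{2/3}\le T<2^\ell,\qquad B2^{-\ell}\le\eta_0\le1 .$$

Let $T_0$ be the number of rounds before policy execution. Counted in blocks, the costs are as follows.

- Section 3.1 takes $O(B\ell^3)$. So do the trials of one stage, and so does one exchange.
- Each of the three floods over $G$ has cards of $O(\ell^2)$ bits. It needs $O(\ell^4)$ exchanges, or $O(B\ell^7)$ blocks.
- The sweep takes $B$.
- The flood over $H$ has $\ell$ iterations, at most $\ell^2$ arcs, and at most $\ell$ cards of $O(B\ell^2)$ bits. It takes $O(B\ell^6)$.

There are $\ell$ stages, so $T_0=O(B\ell^8L)$ and
$$T_0+L+\epsilon T=O(\ell^5B^{1/3}T^{2/3}).\tag{3}$$
In particular $T_0\le T$ when $C_0$ is large.

If $Z$ is a union of teams, $\pi^Z$ is the product of their plans and $\sigma^Z$ is their joint schedule. In a given stage, $W$ is the set of players settled in earlier stages and $U$ is its complement. The *residual game* of that stage is
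$$v^i(b)=u^i(\pi^W,b),\qquad b\in\mathcal A^U .$$

## B Proof of Theorem 1

### B.1 The good event

The proof assumes events of eight kinds.

- **E1.** A probing estimate is accurate (Lemma 1).
- **E2.** A given profile $a^{-i}$ is probed by $i$ (Lemma 1).
- **E3.** Two given players have different names.
- **E4.** In a block whose joint actions are determined at its start, a given reading is within $\eta_0$ of its conditional mean.
- **E5.** A schedule average is accurate (Lemma 2).
- **E6.** A test statistic $\alpha$ or $\beta$ is within $0.02$ of its conditional mean.
- **E7.** A required channel is drawn (Lemma 3).
- **E8.** A majority vote is correct (Lemma 3).

There are at most $B^4T$ events of each kind. Each fails with conditional probability at most $2^{1-\ell}$, provided none has failed earlier. For E3 this is immediate, and for E4 and E6 it is Hoeffding's inequality. The other kinds are checked below.

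A union bound over the first failure shows that all these events hold with probability at least $1-16B^4T2^{-\ell}\ge1-\delta$. We work on this event.

Lemmas 2–4 are proved together by induction on the stage. Lemma 2 for earlier teams gives Lemmas 3 and 4 for the current stage. These in turn give Lemma 2 for the new teams.

### B.2 Lemmas

**Lemma 1 (Maximin estimate).** *Against arbitrary opponents, the events E1 imply $w^i\ge SV^i-\eta$. In self-play, $|w^i-SV^i|\le\eta$.*

*Proof.* Consider a segment probed by $i$. Given the past and $a_t^{-i}$, the variable $A_i\mathbb 1[a_t^i=b]r_t^i$ lies in $[0,p]$, has mean $u^i(b,a^{-i}_t)$, and has variance at most $p$. By Fact 1, the event
$$\Big|\hat y(b)-\frac1{pL}\sum_tu^i(b,a_t^{-i})\Big|\le2\eta_0\tag{E1}$$
fails with probability at most $2\exp\big(-4\ell/(2+4\eta_0/3)\big)\le2e^{-\ell}$. On these events, a maximin strategy $x$ has $x\cdot\hat y\ge SV^i-\eta$ for every recorded $\hat y$. This proves the first claim.

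In self-play, fix $a^{-i}$ and consider a segment at the scale of $i$. The probability that $i$ is the only prober and the others hold $a^{-i}$ is at least
$$\frac1\ell\Big(1-\frac1\ell\Big)^{n-1}\frac{A_i}{A}\ \ge\ \frac{p}{2e\ell B}.$$
Such a segment occurs (E2) except with probability $e^{-3\ell/e}\le2^{-\ell}$. So for every $x$ we have $\min_{\hat y}x\cdot\hat y\le\min_{a^{-i}}u^i(x,a^{-i})+\eta$. Hence $w^i\le SV^i+\eta$. ∎

**Lemma 2 (Schedules imitate independent plans).** *For every union $Z$ of $k$ teams, every player $i$ and every $b\in\mathcal A^{-Z}$,*
$$\Big|\frac1L\sum_{\tau=1}^Lu^i(\sigma^Z_\tau,b)-u^i(\pi^Z,b)\Big|\le2k\eta_0 .$$
*Consequently, when the unsettled players hold $b$ for a block, the reading of player $i$ is within $\eta$ of $v^i(b)$.*

*Proof.* Order the teams by stage, and within a stage by smallest name. The tables of a team, and hence its plan, are determined before the seeds of that stage are drawn. Define $\sigma^D$ from the tables and seed as they were sent. By Lemma 4(a), this is the schedule the team adopts.

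The case $k=0$ is trivial. For $k\ge1$, write $Z=Z'\cup D$, where $D$ is the last team in $Z$. Condition on the history before the seeds of $D$'s stage are drawn, and on the seeds of all earlier teams. The variables
$$X_\tau=u^i(\sigma^{Z'}_\tau,\sigma^D_\tau,b)\in[0,1]$$
are then $2\ell$-wise independent.

Thus $S=\sum_\tau(X_\tau-\mathbb EX_\tau)$ has the same $2\ell$-th moment as under full independence. Integrating Hoeffding's tail bound gives $\mathbb ES^{2\ell}\le2\,\ell!\,(L/2)^\ell$. By Markov's inequality,
$$\Pr\big(|S|>\eta_0L\big)\le2\Big(\frac{\ell}{2\eta_0^2L}\Big)^{\ell}=2^{1-\ell}.$$
The events $|S|\le\eta_0L$ are those of kind E5. There are at most $n\cdot2^n\cdot A\cdot n\le B^4$ of them.

The law of $\sigma_\tau^D$ is within $B2^{-\ell}\le\eta_0$ of $\pi_D$ in total variation. So $\frac1L\sum_\tau X_\tau$ is within $2\eta_0$ of $\frac1L\sum_\tau u^i(\sigma_\tau^{Z'},\pi_D,b)$. Apply the induction hypothesis for $Z'$, averaged over $\pi_D$, to get the first claim.

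The second claim follows from E4, since $\eta_0+2n\eta_0\le\eta$. ∎

**Lemma 3 (The network).** *In every stage:*

*(a) If $i$ accepts a channel, there is one speaker of that channel whose bit $i$ decodes correctly in every exchange.*

*(b) If the influence of $j\in U$ on $i\in U$ in the residual game exceeds $8\eta$, then $j\to i$ is an arc of $G$.*

*Proof.* Fix a channel with speaker set $J$ and a listener $i$. Condition on the history up to the readings $y_\pm$. Settled players behave identically in all blocks. So, given the past, the output of any later use with signs $z$ has mean $h(z)$ for one fixed function $h:\{\pm1\}^J\to[-1,1]$.

For $S\subseteq J$ and uniform $z$, let $\hat h(S)=\mathbb E\big[h(z)\prod_{j\in S}z_j\big]$. Parseval's identity gives $\sum_S\hat h(S)^2\le1$. Expanding $h$ in these coefficients gives
$$\mathbb E\alpha=\hat h(\emptyset),\qquad \mathbb E\beta=\mathbb E\big[h(z)h(z')h(zz'\zeta)\big]=\sum_{S\subseteq J}2^{-|S|}\hat h(S)^3 .$$

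(a) Acceptance and E6 give $\hat h(\emptyset)\le0.22$ and $\mathbb E\beta\ge0.45$. By Parseval, some $S$ has $2^{-|S|}\hat h(S)\ge0.45$. This set is nonempty. It cannot have two or more elements, because $|\hat h(S)|\le1$. So $S=\{j\}$ and $\hat h(\{j\})\ge0.9$.

Under uniform signs, the output therefore differs from $z_j$ with probability at most $0.05$. In an exchange, both $z$ and $z\omega$ are uniform, whatever the bits $\omega$ are. The product of the two outputs thus equals $\omega_j$ with probability at least $0.9$. The repetitions are conditionally independent, so the majority is correct (E8) except with probability $e^{-0.32(4\ell+1)}\le e^{-\ell}$.

(b) By the triangle inequality, there is $b\in\mathcal A^U$ such that replacing $b^j$ by action 1 changes $v^i(b)$ by more than $4\eta$. A given channel has base actions $b$ and $J=\{j\}$ with probability at least $1/(e\ell B)$. One of the $3B\ell^2$ channels does (E7), except with probability $e^{-3\ell/e}$.

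On this channel, an accurate reading is within $2\eta$ of the stored reading with the same sign, and more than $2\eta$ from the other. So each output equals $z_j$ except with probability $2e^{-2\ell}\le10^{-4}$. Hence $\mathbb E\alpha\le0.001$ and $\mathbb E\beta\ge0.499$. By E6 the channel is accepted, and its only speaker is $j$. ∎

**Lemma 4 (Teams).** *Let $D$ be the team of a group $C$.*

*(a) All bits in Step 5 are decoded correctly.*

*(b) $D$ lies within one community.*

*(c) For all $i\in D$, $c\in\mathcal A^D$ and $b\in\mathcal A^{U\setminus D}$,*
$$\big|\hat g^i(c)-\big(v^i(c,b)-SV^i\big)\big|\le\epsilon.\tag{4}$$

*Proof.* No arc of $G$ enters $C$. By Lemma 3(b), each player of $U\setminus C$ has residual influence at most $8\eta$ on each $i\in C$. Let $y$ be a reading of $i$ in a block of this stage in which $C$ holds $c$. Changing the other unsettled players' actions one at a time gives
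$$|y-v^i(c,b')|\le\eta+8(n-1)\eta\le\xi\qquad\text{for all }b'\in\mathcal A^{U\setminus C}.\tag{5}$$

(a) By (5), two readings at the same $c$ differ by at most $2\xi$. The recorded readings of a witness differ by more than $4\xi$, so the nearer one is correct.

(b) By (5), a witness for $j\to i$ shows that $j$ has residual influence more than $2\xi$ on $i$. Since $v^i$ is an average of $u^i$ over the actions of $W$, we get $\kappa_{ji}>0$. Thus $H$ is a subgraph of $\mathcal G_0$, and $D$ is strongly connected in $H$.

(c) By (5), if $j\in C\setminus\{i\}$ has no witness for $j\to i$, its residual influence on $i$ is at most $6\xi$. This applies to all $j\in C\setminus D$ and $i\in D$, because no arc of $H$ enters $D$.

The error in (4) therefore has four parts: at most $\xi$ from (5), $6(n-1)\xi$ from the actions of $C\setminus D$, $\eta$ from Lemma 1, and $\eta$ from rounding. Their sum is at most $6n\xi\le\epsilon$. ∎

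### B.3 Regret analysis

Every nonempty directed graph has a source component. So some player settles in each stage until none is left, and $\ell\ge n$ stages suffice. Let $\pi^\star$ be the product of all plans. Averaging (4) gives, for every team $D$ and every $i\in D$,
$$\big|u^i(\pi^\star)-SV^i-\hat g^i(\pi_D)\big|\le\epsilon.\tag{6}$$

**No player switches to Exp3.P.** The product of the maximin strategies of the members of $D$ gives each of them at least $SV^i$, whatever the others do. So $\hat\gamma\ge-\epsilon$ by (4). By (1) and (6),
$$u^i(\pi^\star)\ \ge\ SV^i+\hat\gamma-3\epsilon\ \ge\ SV^i-4\epsilon.\tag{7}$$
While everybody follows the schedules, Lemmas 1 and 2 show that each reading of $i$ is at least
$$u^i(\pi^\star)-\eta\ \ge\ w^i-4\epsilon-2\eta\ \ge\ w^i-5\epsilon .$$
Hence nobody ever switches.

The first $T_0$ rounds and one incomplete block contribute at most $T_0+L$ to any regret. By (3), it remains to bound the regret per round in the other blocks by $O(\epsilon)$.

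**Part (a).** Let $K$ be a union of communities. By Lemma 4(b), $K$ and its complement are unions of teams. Among the teams in $K$, choose a team $D$ from the earliest stage. In that stage, $W\cap K=\emptyset$.

Fix $\pi\in\Delta(\mathcal A^K)$ and let $\pi'$ be its marginal on $D$. Some $i\in D$ has $\hat g^i(\pi')\le\hat g^i(\pi_D)$. Otherwise $\pi'$ would be feasible in (1) and have a larger sum. For this $i$, inequalities (4) and (6) give
$$u^i(\pi,\pi^{-K})=v^i(\pi,\pi^{U\setminus K})\le SV^i+\hat g^i(\pi')+\epsilon\le u^i(\pi^\star)+2\epsilon .$$
Lemma 2, applied to the complement of $K$, gives
$$\frac1L\sum_\tau u^i(\pi,\sigma_\tau^{-K})\le u^i(\pi^\star)+2\epsilon+\eta .$$
Each reading of $i$ is at least $u^i(\pi^\star)-\eta$. The player $i$ is the same in all blocks, so the regret per round is at most $2\epsilon+2\eta$.

**Part (c).** In the first stage, $v=u$. Every arc of $\mathcal G_\epsilon$ is an arc of $G$ by Lemma 3(b), so all players form one group. Every such arc is also an arc of $H$, because an unwitnessed pair has influence at most $6\xi\le\epsilon$. So all players form one team.

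By (4), $|\hat\gamma-\gamma|\le\epsilon$. By (7), the advantage vector $x=u(\pi^\star)-SV$ satisfies $x^i\ge\gamma-4\epsilon$ for all $i$. This bounds the egalitarian regret.

Now let $n=2$. Let $e$ be the leximin advantage vector, labelled so that $e^1=\gamma\le e^2$. A leximin policy has estimated advantages at least $\gamma-\epsilon\ge\hat\gamma-2\epsilon$, so it is feasible in (1). Therefore
$$x^1+x^2\ge e^1+e^2-4\epsilon .$$
Suppose that $x^2<e^2-8\epsilon$. Then $x^1>\gamma+4\epsilon$, and $x^2+e^2>2x^2+8\epsilon\ge2\gamma$. Both coordinates of the achievable vector $(x+e)/2$ would exceed $\gamma$, which is impossible. Hence $x^i\ge e^i-8\epsilon$ for both players. This bounds the leximin regret.

**Part (b).** If both influences exceed $\epsilon$, part (c) applies. Otherwise $\gamma\le\epsilon$ by Proposition 1, and (7) gives $u^i(\pi^\star)\ge SV^i+\gamma-5\epsilon$ for both players. ∎

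## C Regret analysis against arbitrary opponents

*Proof of Theorem 2.* By Lemma 1, $w^i\ge SV^i-\eta$ except with probability $BT2^{1-\ell}$.

Fix $t\le T$. The first $T_0$ rounds cost at most $T_0$. Every complete execution block that does not cause a switch has a reading of at least $w^i-5\epsilon\ge SV^i-6\epsilon$. The block that causes the switch, or an incomplete block, costs at most $L$.

For each round after the switch, draw a reward for every action of $i$ against the opponents' current action, and reveal only the one played. This does not change the law of play. Replace all rewards after round $t$ by zero.

By Fact 2, Exp3.P earns within $O(\sqrt{BT\ell})$ of the best fixed action, except with probability $2^{-\ell}$. The best fixed action earns at least as much as the maximin mixture of the actions. That mixture has conditional mean at least $SV^i$ in every round up to $t$. By Fact 1, its total shortfall is at most $\sqrt{T\ell}$, except with probability $2^{-\ell}$.

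Take a union bound over $t$. The total failure probability is at most $(2B+2)T2^{-\ell}\le\delta$. The safety regret is at most
$$T_0+L+6\epsilon T+O(\sqrt{BT\ell}).$$
This is at most $R$, by (3) and $B\le T$. ∎

## D Proof of the lower bounds in Theorem 3

Let $\Delta=\frac14(q/T)^{1/3}$, so that $\Delta\le\frac14$ and $\Delta T=\rho/4$. Each part uses games $M_0,M_1,\dots,M_q$ with $q$ numbered actions. The game $M_k$ differs from $M_0$ only when numbered action $k$ is played. In that case the mean of player 1's Bernoulli reward rises by $\Delta$, to a value in $[\frac12,\frac34]$.

Let $N$ be the total number of plays of numbered actions. Suppose that $\mathbb E_0N\le\rho/100$. Then some action $k$ is played at most $\rho/(100q)$ times in expectation under $M_0$. By Fact 3, the divergence from $M_0$ to $M_k$ is at most $6\Delta^2\rho/(100q)<0.004$. Pinsker's inequality then gives
$$|\Pr\nolimits_0(F)-\Pr\nolimits_k(F)|\le0.05\quad\text{for every event }F.\tag{8}$$
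Write $S^i=\sum_{t\le T}r_t^i$.

**Part (a).** Use the following game. In $M_0$, $\mu_j=\frac12$ for all $j$.

| | accept | refuse |
|---|---|---|
| keep | $1,\ 0$ | $0,\ 0$ |
| give | $0,\ 1$ | $0,\ 0$ |
| $j=1,\dots,q$ | $\mathrm{Ber}(\mu_j),\ 0$ | $\mathrm{Ber}(\mu_j),\ 0$ |

With $\mu=\max_j\mu_j$, we have $SV=(\mu,0)$. The egalitarian value is $(\frac{1+\mu}2,\frac{1-\mu}2)$, which is Pareto efficient. The regret is always at least $(T-S^1-S^2)/2\ge0$.

Suppose the expected regret is at most $\rho/400$ in all these games. In $M_0$ it is at least $\mathbb E_0N/4$, so (8) holds for some $k$.

Let $F=\{S^2\ge T/4-\rho/16\}$. Outside $F$, the regret in $M_0$ exceeds $\rho/16$. Markov's inequality gives $\Pr_0(F)\ge0.96$, so $\Pr_k(F)\ge0.91$.

On $F$ we have $S^1\le3T/4+\rho/16$, whereas the egalitarian total of player 1 in $M_k$ is $3T/4+\rho/8$. The expected regret in $M_k$ is thus at least $0.91\rho/16$, a contradiction.

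**Part (b).** Player 1 chooses $x\in\{0,1\}$ and player 2 chooses $y\in\{0,1,\dots,q\}$. The numbered actions are those with $y\ne0$. In $M_k$ with $k\ge1$, set
$$u^1=\tfrac12-\tfrac\Delta2x+\Delta\,\mathbb 1[y=k],\qquad u^2=\tfrac14+\tfrac34x-\tfrac14\mathbb 1[y\ne0].$$
In $M_0$ the last term of $u^1$ is absent. The rewards of player 1 are Bernoulli, and those of player 2 are deterministic. Let $X=\sum_tx_t$.

In $M_0$, each player is a community. Their expected coalition regrets are $\frac\Delta2\mathbb E_0X$ and $\frac14\mathbb E_0N$. If either exceeds $\rho/400$, we are done. Otherwise $\mathbb E_0X\le T/50$ and $\mathbb E_0N\le\rho/100\le T/100$, so (8) holds for some $k$.

The event $F=\{X\le T/4,\ N\le T/4\}$ then has $\Pr_0(F)\ge0.88$ by Markov's inequality. So $\Pr_k(F)\ge0.83$. In $M_k$, let
$$\Gamma=\max_\pi\min_i\sum_{t\le T}\big(u^i(\pi)-u^i(a_t)\big).$$
Taking $\pi$ to be the empirical distribution of play shows that $\Gamma\ge0$ always. On $F$, the joint action $(1,k)$ gains at least $\Delta T/4$ for player 1 and at least $5T/16$ for player 2. So $\Gamma\ge\rho/16$ on $F$.

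The coalition regret of $\{1,2\}$ is at least $\Gamma-|S^1-\sum_tu^1(a_t)|$. The subtracted term has expectation at most $\sqrt T/2$. The expected regret is therefore at least $0.83\rho/16-\sqrt T/2$. ∎

## E Proof of Theorem 4

**A game with a given bargaining set.** Let $Q\subseteq[0,\frac12]\times[0,1]$ be a bargaining set with at most $P$ vertices. Take $q>P$ rows, a set $I$ of $P$ rows, and two columns called accept and refuse.

Give every cell the mean $(\frac12,0)$. To each accept cell in a row of $I$, add a vertex of $Q$, using every vertex at least once. Rewards are independent Bernoulli variables. Call this game $M(Q,I)$. Its maximin vector is $(\frac12,0)$ and its bargaining set is $Q$.

**Necessity.** A controller can simulate the two players. So learnability from own rewards implies learnability with monitoring.

Suppose that (2) fails. Then there are games of one fixed size, with bargaining sets $Q_\nu$ and egalitarian gains $\gamma_\nu\to0$, in which one coordinate of $f(Q_\nu)$ stays above some $\lambda\in(0,1]$. Say it is the second. The other case is the same with the players exchanged.

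Let $s_\nu=\max\{x^1:x\in Q_\nu\}$. The midpoint of $(s_\nu,0)$ and $(0,\lambda)$ lies in $Q_\nu$, so $\min\{s_\nu,\lambda\}\le2\gamma_\nu$. Hence $s_\nu\to0$. The number of vertices of $Q_\nu$ is bounded by some $P$, because the size of the game is fixed. Take $q>2P/\lambda$.

Fix $T$ and a pair of algorithms for $q\times2$ games. Feed the algorithm of player 1 independent fair bits as rewards. Let $I$ be the $P$ rows that it plays least in expectation. Together they are played at most $TP/q\le\lambda T/2$ times in expectation.

In $M(Q_\nu,I)$, every mean reward of player 1 is within $s_\nu$ of $\frac12$. Its rewards can therefore be coupled to agree with the fair bits in all rounds, except with probability $Ts_\nu$. Player 2 is rewarded only in the rows of $I$, so it earns at most $\lambda T/2+T^2s_\nu$ in expectation. Its benchmark is at least $\lambda T$. Letting $\nu\to\infty$ shows that the minimax regret is at least $\lambda T/2$.

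**Sufficiency.** Fix the size of the game and $\lambda>0$. Choose a horizon $T_1$ and a controller whose expected $f$-regret is at most $\lambda T_1$ in all games of this size.

For a table $u$ of means, let $\pi(u)$ be the controller's expected empirical distribution of play in the independent Bernoulli game with these means. Then $u^i(\pi(u))\ge SV^i+f^i(Q)-\lambda$ for both players, where $SV$ and $Q$ are those of $u$.

If $\|\hat u-u\|_\infty\le\epsilon$, the runs in the two Bernoulli games can be coupled to agree except with probability $2T_1\epsilon$. Hence
$$u^i(\pi(\hat u))\ge SV^i+f^i(Q)-\lambda-2T_1\epsilon.\tag{9}$$

Run Algorithm 1 with $B=A$, $\delta=1/T$ and three changes.

- The players use their indices as names.
- A team of two exchanges its rounded sweep readings $\hat u$ and adopts the plan $\pi(\hat u)$.
- Nobody switches to Exp3.P.

Lemmas 1–4 use only that a plan is determined before the seeds are drawn, so they remain valid. On the good event there are two cases.

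If a team of two forms, it does so in the first stage. Then $\|\hat u-u\|_\infty\le\epsilon$ by (5). By (9), the regret is at most $\lambda T+o(T)$.

Otherwise some influence is at most $\epsilon$, by the proof of Theorem 1(c). So $\gamma\le\epsilon$ by Proposition 1, and $\|f(Q)\|_\infty=o(1)$ by (2). Both players are teams of one and satisfy (7), so the regret is $o(T)$.

These bounds are uniform over games of the given size, and the failure event adds at most 1 in expectation. Since $\lambda$ was arbitrary, the minimax regret is $o(T)$.

**The listed solutions.** Let $f$ commute with rescaling of the axes, and suppose without loss of generality that $f^2(Q)>0$ for some $Q$. Shrink the first axis of $Q$ by a factor $s\to0$. Then $\gamma\le s$, while $f^2$ is unchanged.

A strongly Pareto efficient solution must select $(s,1)$ from $[0,s]\times[0,1]$, where $\gamma=s$.

In both cases the construction above realizes the sets by games of one fixed size, so (2) fails. ∎

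## F Previously known results

**Fact 1 (Hoeffding–Azuma and Freedman [9]).** Let $S$ be a sum of $m$ martingale differences, and let $x>0$. If each difference lies conditionally in an interval of length 1, then
$$\Pr(|S|\ge x)\le2e^{-2x^2/m}.$$
If each is at most $p$ in absolute value and the conditional variances sum to at most $V$, then
$$\Pr(|S|\ge x)\le2\exp\Big(-\frac{x^2}{2V+2px/3}\Big).$$

**Fact 2 (Exp3.P [2], [6, Theorem 3.2]).** Consider $m$ actions whose rewards in $[0,1]$ are chosen by an adaptive adversary. Exp3.P, tuned to horizon $T$ and confidence $\delta'$, has regret $O(\sqrt{mT\ln(m/\delta')})$ against the best fixed action with probability at least $1-\delta'$.

**Fact 3 (Change of measure [17, Chapters 14–15]).** Run one algorithm in two stochastic bandits. The Kullback–Leibler divergence between the two laws of the history is the sum, over actions, of the expected number of plays in the first bandit times the divergence between that action's reward distributions. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. For Bernoulli distributions,
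$$\mathrm{KL}\big(\mathrm{Ber}(\mu),\mathrm{Ber}(\mu')\big)\le\frac{(\mu-\mu')^2}{\mu'(1-\mu')}.$$
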